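# Continuous Exponential Weights with Stale Subgradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous exponential weights, or sequential sampling from a Gibbs posterior, is a basic method in online learning. Its distribution in round $t$ depends on all $t$ losses seen so far, and it has not been known how many of them must be revisited when the losses are nonsmooth and arbitrary. We determine how this cost depends on the horizon $T$ for the three standard classes of losses. We count amortized first-order queries to individual losses, up to logarithms and factors polynomial in the dimension. For Lipschitz convex losses and learning rate $\eta\in[T^{-1/2},1]$, the optimal cost per round is $\eta^2T$, so it is polylogarithmic at the usual rate. For Lipschitz strongly convex losses it is $T^{1/4}$. For exp-concave losses it is $T^{1-o(1)}$, so recomputing from scratch is essentially optimal. The upper bounds reuse subgradients taken at central points of earlier distributions. The lower bounds hold for all randomized algorithms.

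## 1 Introduction

Many learning methods keep a distribution over parameters and reweight it whenever a loss arrives. After convex losses $f_1,\dots,f_t$ on a convex body $K\subset\mathbb R^d$, this distribution is

$$\pi_t(x)\propto e^{-F_t(x)},\qquad F_t=\eta\sum_{i\le t}f_i,\qquad x\in K. \tag{1}$$

In online learning it defines continuous exponential weights, which underlies universal portfolios [1] and logarithmic regret for exp-concave losses [2]. It is also the Gibbs posterior of statistical learning [3] and the exponential mechanism of differential privacy [4].

Since $\pi_t$ is log-concave, it can be sampled in polynomial time, and a random walk can track it with few steps per round [5]. However, each evaluation of $F_t$ touches $t$ losses. Lee, Mangoubi and Vishnoi [6] set the goal of a nearly constant number of loss evaluations per round, and listed exponential weights among the motivations. They reached this goal for smooth losses, provided that $\pi_t$ has width $O(t^{-1/2})$ and that its mode moves by $O(t^{-1/2})$ between rounds $t$ and $2t$. These conditions suit regular statistical models with i.i.d. data. The loss sequences of online convex optimization need not satisfy any of them.

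We determine the cost for such sequences. In each round the algorithm must output a point whose law is within $\varepsilon$ of $\pi_t$ in total variation. The table gives the amortized number of queries per round, omitting factors polynomial in $d$ and in logarithms, including $\log(1/\varepsilon)$.

| Losses | Learning rate | From known tools | Optimal cost (this paper) |
|---|---|---|---|
| Lipschitz, convex | $\eta\in[T^{-1/2},1]$ | $\eta T$ | $\eta^2T$ |
| Lipschitz, convex | $T^{-1/2}$ | $T^{1/2}$ | $1$ |
| $G$-Lipschitz, $\mu$-strongly convex | $\mu/G^2$ | $T^{1/2}$ | $T^{1/4}$ |
| Lipschitz, $1$-exp-concave | $1$ | $T$ | $T^{1-o(1)}$ |

The difficulty in the upper bounds is that subgradients of a nonsmooth loss at nearby points need not be close. We show that this matters little if the subgradients are taken at a central point of a sublevel set of $F_t$. The total error of the resulting linearizations is then controlled by the suboptimality in $F_t$, which grows slowly as the distribution moves.

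**Related Work.** A slowly changing distribution only has to be resampled occasionally [7, 8, 9]. Combining this observation with a log-concave sampler gives the third column of the table. Offline samplers for nonsmooth sums or stochastic oracles [10, 11] do not improve that column. The sampler of [6] produces approximately independent outputs across rounds, whereas we, like [5], control the law of each output separately.

Several parts of our algorithm come from earlier work. Stale gradients serve as control variates in SVRG [12], in variance-reduced Langevin dynamics [13, 6], and in continual finite-sum minimization [14]. Nested and tree-shaped versions appear in [15, 16]. Those analyses rely on smoothness. Our final correction is the Poisson coin of exact simulation [17], used in the same way as in [11].

Lower bounds for sampling one distribution with stochastic queries appear in [18, 10, 11]. We know of none for the per-round cost in the classes above. Our exp-concave instance steers the distribution through many corners of the domain. A related idea gives the regret lower bound for log-barrier follow-the-regularized-leader in [19].

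## 2 Continuous Exponential Weights

We write $\|\cdot\|$ for the Euclidean norm. The *oscillation* of a function on a set is its supremum minus its infimum there. The body $K$ is given by a separation oracle. It contains a known ball of radius $1/N$ and lies in the ball of radius $N$ about the origin. The notation $\tilde O$ hides factors polynomial in $d$ and $\log(NT/\varepsilon)$.

The losses are convex on $K$ and are fixed in advance. In round $t$ the algorithm may query any pair $(i,x)$ with $i\le t$ and $x\in K$. It receives $f_i(x)$ and a subgradient $\nabla f_i(x)$ relative to $K$. Repeating a query gives the same answer. We consider three classes.

* **(C) Lipschitz convex.** We have $|\langle\nabla f_i(z),x-y\rangle|\le1$ for all $x,y,z\in K$, and $\eta\in(0,1]$. This holds if the subgradient bound times the diameter is at most $1$, in any pair of dual norms.
* **(S) Lipschitz strongly convex.** We have $\|\nabla f_i\|\le1$, the function $f_i-\frac12\|\cdot\|^2$ is convex, and $\eta=1$. By rescaling, this covers $G$-Lipschitz, $\mu$-strongly convex losses at the rate $\eta=\mu/G^2$ given by their exp-concavity.
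* **(E) Exp-concave.** The losses satisfy (C), each $e^{-f_i}$ is concave, and $\eta=1$.

An *$\varepsilon$-sampler* for a class outputs a point $X_t$ in round $t$ such that $\mathrm{TV}(\mathrm{law}(X_t),\pi_t)\le\varepsilon$, for every sequence in the class and every $t\le T$. Its *cost* is its worst-case total number of queries divided by $T$.

We use two standard subroutines: log-concave sampling, and the ellipsoid method for minimization and rounding.

**Lemma 1** ([20]; [21, Chapters 3–4]). *Let $\Phi$ be convex and $L$-Lipschitz on $K$, with $L\ge1$, and given by a value and subgradient oracle. Let $\delta\in(0,1/2)$. Each of the following tasks takes $\mathrm{poly}(d,\log(NL/\delta))$ oracle calls and arithmetic operations.*

*(a) Draw a point within total variation $\delta$ of the density proportional to $e^{-\Phi}$ on $K$.*

*(b) Deterministically find $\hat x\in K$ with $\Phi(\hat x)\le\min\Phi+\frac12$, a point $a$, and an origin-centred ellipsoid $\mathcal E$ such that*

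$$a+(d+1)^{-3/2}\mathcal E\ \subseteq\ \{x\in K:\Phi(x)\le\Phi(\hat x)+2\}\ \subseteq\ a+\mathcal E .$$

Applying part (a) to $F_t$ in every round gives cost $\tilde O(T)$ for all three classes.

## 3 Exponential Weights with Stale Subgradients

We first describe one sampler that serves both (C) and (S). We then give its cost, the matching lower bounds, and the lower bound for (E).

### 3.1 The sampler

Write $\ell_i=\eta f_i$. The sampler restarts at each power of two $n$ and then serves the *epoch* $n\le t<2n$, stopping at round $T$. An epoch is divided into *stages* of $q$ rounds. Stage $s\ge1$ begins in round $t_s=n+(s-1)q$, and we put $t_0=0$. Appendix A specifies $q$, the batch sizes $m_\lambda$, and an integer $J=O(\log(1/\varepsilon))$.

For terms $z_1,\dots,z_t$, define the subsampled sum

$$\mathsf{Sub}_{t,m}[z_i]=\frac tm\sum_{r=1}^m z_{I_r},$$

where $I_1,\dots,I_m$ is a fresh batch of independent uniform indices in $\{1,\dots,t\}$. If $m\ge t$, we use the exact sum instead.

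Each stage produces an *anchor* $a_s\in K$ and an estimate $\hat g_s$ of $\sum_{i\le t_s}\nabla\ell_i(a_s)$. Let $\lambda(s)$ be the largest power of two dividing $s$, and let $p=p(s)=s-\lambda(s)$. Starting from $\hat g_0=0$, set

$$\hat g_s=\hat g_p+\sum_{t_p<i\le t_s}\nabla\ell_i(a_s)+\mathsf{Sub}_{t_p,\,m_{\lambda(s)}}\big[\nabla\ell_i(a_s)-\nabla\ell_i(a_p)\big]. \tag{2}$$

The last term is absent if $p=0$. The *surrogate* for $F_{t_s}$ is $\Phi_1=F_n$ in the first stage. For $s\ge2$ it is

$$\Phi_s(x)=\sum_{t_{s-1}<i\le t_s}\ell_i(x)+\langle\hat g_{s-1},x\rangle+\mathsf{Sub}_{t_{s-1},\,m_1}\big[\ell_i(x)-\langle\nabla\ell_i(a_{s-1}),x\rangle\big]. \tag{3}$$

The same batch is used for all $x$, so $\Phi_s$ is convex.

We maintain $1+J^2$ versions of (2) and (3), with common anchors and independent batches. One version, the *pilot*, chooses the anchors and proposes samples. The others, the *replicas*, correct its error. We write $\Phi_s$ for the pilot's surrogate and $\Phi_s^{jk}$, $j,k\le J$, for those of the replicas.

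> **Algorithm 1** (stage $s$ of an epoch)
>
> *In round $t_s$:*
> 1. Form the surrogates of the pilot and the replicas.
> 2. Let $a_s$ be the point $a$ that Lemma 1(b) returns for $\Phi_s$.
> 3. Compute (2) for the pilot and the replicas.
> 4. Draw $Y_1,\dots,Y_J$ independently by applying Lemma 1(a) to $\Phi_s$. Evaluate all surrogates at these points and at $a_s$.
>
> *In each round $t$ of the stage:*
>
> 5. Put $\Psi^{jk}=\Phi_s^{jk}-\Phi_s+\sum_{t_s<i\le t}\ell_i$. Update $W_{jk}=\Psi^{jk}(Y_j)-\Psi^{jk}(a_s)$, which takes at most $J+1$ new queries in total.
> 6. Toss coin $(j,k)$ with heads probability $\frac12-W_{jk}$, clipped to $[0,1]$. Draw independent $\nu_j\sim\mathrm{Poisson}(1)$. Accept $Y_j$ if coin $(j,k)$ shows heads for all $k\le\min(\nu_j,J)$.
> 7. Output the first accepted $Y_j$, or $Y_1$ if none is accepted.

### 3.2 Complexity analysis

**Upper bounds.** Both bounds below also hold for the amortized number of arithmetic operations and separation queries.

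**Theorem 2.** *For class (C), Algorithm 1 is an $\varepsilon$-sampler with cost $\tilde O(1+\eta^2T)$.*

**Theorem 3.** *For class (S), Algorithm 1 is an $\varepsilon$-sampler with cost $\tilde O(T^{1/4})$.*

The two exponents have a common explanation. Suppose that one loss varies by at most $b$ over the bulk of $\pi_t$. A stage can then last about $1/b$ rounds. Linearizations that are $\lambda$ stages old have total error $\tilde O(\lambda^\gamma)$, where $\gamma=1$ in (C) and $\gamma=2$ in (S). Refreshing them takes $\tilde O(\min\{nb\lambda^\gamma,n\})$ queries and is needed once in $\lambda/b$ rounds. The worst value of $\lambda$ gives cost $nb^{1+1/\gamma}$, with $b=\eta$ in (C) and $b\approx n^{-1/2}$ in (S).

**Lower bounds.** In all lower bounds, $\varepsilon\le1/50$ and $T$ exceeds an absolute constant. The algorithm may use unlimited memory and computation.

**Theorem 4.** *Let $T^{-1/2}\le\eta\le1$ and $K=[0,1]^d$ with $d=\lceil\log_2T\rceil$. Every $\varepsilon$-sampler for class (C) has cost $\Omega(\eta^2T/\log^4T)$.*

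**Theorem 5.** *Let $K=[-\frac1{10},\frac1{10}]^2$. Every $\varepsilon$-sampler for class (S) has cost $\Omega(T^{1/4})$.*

Since the dimension is at most logarithmic, no polynomial dependence on $d$ can improve the exponents in Theorems 2 and 3.

### 3.3 Exp-concave losses

An exp-concave loss has curvature in the direction in which it pushes. One might therefore expect the distribution to slow down, as it does for strongly convex losses. However, the accumulated curvature can be confined to parts of $K$ that the distribution has already left.

**Theorem 6.** *There is $d\le\log_2T$ such that every $\varepsilon$-sampler for class (E) on $[0,1]^d$ has cost at least*

$$T\cdot2^{-O(\sqrt{\log T}\,\log\log T)}=T^{1-o(1)}.$$

## 4 Applications to Online Learning and Inference

**Convex losses.** In class (C), each loss has oscillation at most $1$. Running Algorithm 1 with $\varepsilon=1/T$ therefore changes the expected regret of randomized exponential weights by at most $1$. At the usual rate $\eta\asymp\sqrt{d\log T/T}$, its cost is $\tilde O(1)$.

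Linearizing each loss once also gives low regret cheaply, but it produces a different distribution. Theorems 2 and 3 apply when (1) itself is required. Examples are Gibbs posteriors and the exponential mechanism on a growing data set, with hinge, absolute or quantile losses, with or without a ridge term.

**Playing the mean.** The exponentially weighted algorithm of [2] plays the mean of $\pi_t$. The lower bounds apply to this task too.

**Corollary 7.** *Theorems 4 and 6 also hold for algorithms that, in each round and with probability at least $3/4$, output a point within $\ell_1$-distance $1/20$ of the mean of $\pi_t$.*

Thus every first-order implementation of that algorithm for general exp-concave losses needs $T^{2-o(1)}$ queries in total, already in logarithmic dimension.

## 5 Conclusion

At their usual learning rates, convex, strongly convex and exp-concave losses give per-round costs with exponents $0$, $1/4$ and $1$ in $T$. The upper bounds are amortized and concern sequences fixed in advance. They do not make outputs in different rounds independent, and we have not optimized their polynomial dependence on $d$. The exponents for (C) and (E) in a fixed dimension remain open.

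---

# Supplementary Material

## A Parameters and Notation

Let $\varepsilon\in(0,1/2)$. The following parameters are common to all epochs:

$$H=\lceil\log_2T\rceil+1,\qquad L_*=6HTN,\qquad J=\lceil4\log(4/\varepsilon)\rceil,\qquad \delta=\frac{\varepsilon}{14J^2NL_*},$$

$$\Lambda=2d+2\log(1/\delta)+4,\qquad \kappa=10(d+1)^{3/2},\qquad \theta=\frac1{32H},\qquad \mathcal N=(1+128NL_*)^d.$$

In the epoch starting at $n$, let $(b,\gamma)=(\eta,1)$ for class (C) and $(b,\gamma)=(\sqrt{8\Lambda/n},\,2)$ for class (S). Put

$$q=\Big\lceil\frac1{8b}\Big\rceil,\qquad \Gamma_\lambda=8\kappa\Lambda(1+2bq\lambda)^\gamma,\qquad m_\lambda=\Big\lceil\frac{16\,nb\,\Gamma_\lambda}{\theta^2}\log\frac{2H\mathcal N}\delta\Big\rceil .$$

Since $bq=\tilde O(1)$, we have $m_\lambda=\tilde O(1+nb\lambda^\gamma)$.

In both classes $\|\nabla\ell_i\|\le N$. The recursion (2) has depth at most $H$, so $\|\hat g_s\|\le3HTN$ and every surrogate is $L_*$-Lipschitz. We call Lemma 1 with $L_*$ and $\delta$. Finally, define

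$$\bar F_t=F_t-\min_KF_t,\qquad S_t=\{x\in K:\bar F_t(x)\le\Lambda\},$$

$$D_i(x,a)=\ell_i(x)-\ell_i(a)-\langle\nabla\ell_i(a),x-a\rangle\ge0 .$$

## B Proof of Theorems 2 and 3

We begin with a standard tail bound.

**Lemma 8.** *Let $\Psi$ be continuous and convex on $K$, and let $X$ have density proportional to $e^{-\Psi}$. Then*

$$\Pr(\Psi(X)-\min\Psi\ge u)\le2^de^{-u/2},\qquad \mathbb E[\Psi(X)-\min\Psi]\le d.$$

*Proof.* Translate so that $\min\Psi=\Psi(0)=0$. For $c\in(0,1)$ we have $\Psi(cx)\le c\Psi(x)$ and $cK\subseteq K$. Hence $\int_Ke^{-c\Psi}\le c^{-d}\int_Ke^{-\Psi}$, that is, $\mathbb Ee^{(1-c)\Psi(X)}\le c^{-d}$. For the first claim, use Markov's inequality with $c=\frac12$. For the second, use Jensen's inequality and let $c\to1$. ∎

The next lemma is the only place where the two classes are treated differently.

**Lemma 9.** *Let $t,t'$ be rounds of the epoch and let $x,y\in S_t$.*

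*(a) For all $i$ and all $z\in K$, $|\langle\nabla\ell_i(z),x-y\rangle|\le b$. Consequently $|\ell_i(x)-\ell_i(y)|\le b$.*

*(b) $\bar F_{t'}(x)\le\Lambda(1+b|t-t'|)^\gamma$.*

*Proof.* Put $w=|t-t'|$. In class (C), part (a) holds on all of $K$. Therefore $\bar F_{t'}(x)\le\bar F_t(x)+wb$, which gives (b).

In class (S), let $x_t^*$ minimize $F_t$. Strong convexity gives $\bar F_t(z)\ge\frac n2\|z-x_t^*\|^2$ for all $z\in K$. Hence $\|x-x_t^*\|\le b/2$ for $x\in S_t$, which gives (a). Since $F_t-F_{t'}$ is $w$-Lipschitz,

$$n\|x_t^*-x_{t'}^*\|^2\le\bar F_t(x_{t'}^*)+\bar F_{t'}(x_t^*)\le w\|x_t^*-x_{t'}^*\|.$$

Thus $\|x_t^*-x_{t'}^*\|\le w/n$, and

$$\bar F_{t'}(x)\le F_t(x)-F_t(x_{t'}^*)+w\|x-x_{t'}^*\|\le\Lambda+\frac{wb}2+\frac{w^2}n\le\Lambda(1+bw)^2.\qquad∎$$

Call a continuous convex function $\Psi$ *accurate at stage $s$* if $\Psi-F_{t_s}$ has oscillation at most $1/8$ on $S_{t_s}$. Call the anchor $a_s$ *central* if $a_s\in S_{t_s}$ and

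$$\sum_{i\le t_s}D_i(x,a_s)\le\kappa\big(1+\bar F_{t_s}(x)\big)\qquad\text{for all }x\in K. \tag{4}$$

**Lemma 10.** *Let $\Psi$ be accurate at stage $s$. The density proportional to $e^{-\Psi}$ gives mass at most $\delta$ to $K\setminus S_{t_s}$. Moreover, if the pilot's $\Phi_s$ is accurate, then $a_s$ is central.*

*Proof.* Drop the index $t_s$ and let $x^*$ minimize $F$. Add a constant to $\Psi$ so that $\Psi(x^*)=0$. Then $|\Psi-\bar F|\le\frac18$ on $S$.

If $x\notin S$, the segment from $x^*$ to $x$ contains a point $x'$ with $\bar F(x')=\Lambda$. There $\Psi(x')\ge\Lambda-\frac18>0$, so convexity gives $\Psi(x)\ge\Lambda-\frac18$. Since $\min\Psi\le0$, Lemma 8 proves the first claim.

Now take $\Psi=\Phi_s$, and let $P$ be the sublevel set in Lemma 1(b). The bounds above give $\Psi(\hat x)\in[-\frac18,\frac12]$, and therefore

$$\{\bar F\le1\}\subseteq P\subseteq\{\bar F\le3\}.$$

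In particular $a=a_s\in S$. Let $g=\sum_{i\le t_s}\nabla\ell_i(a)$ and $\rho=(d+1)^{3/2}$. For $y\in P$ we have $\langle g,y-a\rangle\le F(y)-F(a)\le3$. Apply this to the inner ellipsoid, which is symmetric about $a$, and scale up to the outer one. This gives

$$|\langle g,y-a\rangle|\le3\rho\qquad\text{for all }y\in P.$$

Given $x\in K$, put $x'=x^*+(x-x^*)/(1+\bar F(x))$. Convexity gives $\bar F(x')\le1$, so both $x'$ and $x^*$ lie in $P$. Hence

$$\langle g,a-x\rangle=\langle g,a-x^*\rangle+(1+\bar F(x))\langle g,x^*-x'\rangle\le9\rho(1+\bar F(x)).$$

Adding $F(x)-F(a)\le\bar F(x)$ gives (4). ∎

**Lemma 11.** *With probability at least $1-T\delta$, the pilot is accurate at every stage of the epoch. Conditionally on any such outcome of the pilot, the replicas are independent, $\mathbb E\,\Phi_s^{jk}(x)=F_{t_s}(x)$ for all $x$, and each $\Phi_s^{jk}$ is accurate with probability at least $1-\delta$.*

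*Proof.* The anchors depend only on the pilot's batches. Given these, the replicas are independent. Induction in (2) shows that a replica's $\hat g_s$ has mean $\sum_{i\le t_s}\nabla\ell_i(a_s)$. Thus its surrogate (3) is unbiased.

The first surrogate is exact, so fix $s\ge2$. Let $y$ minimize $F_{t_s}$ and let $x\in S_{t_s}$. Unrolling (2) expresses

$$(\Phi_s-F_{t_s})(x)-(\Phi_s-F_{t_s})(y) \tag{5}$$

as a sum of at most $H$ errors of the form $\mathsf{Sub}_{t,m_\lambda}[Z_i]-\sum_{i\le t}Z_i$, with $t\le2n$. They are of two kinds.

* The error from (3) has $\lambda=1$, $t=t_{s-1}$, and $Z_i=D_i(x,a_{s-1})-D_i(y,a_{s-1})$.
* There is one error for each $u$ in the chain $s-1,\ p(s-1),\ p(p(s-1)),\dots$ with $p=p(u)>0$. It has $\lambda=\lambda(u)$, $t=t_p$, and
$$Z_i=\langle\nabla\ell_i(a_u)-\nabla\ell_i(a_p),x-y\rangle=D_i(x,a_p)-D_i(y,a_p)-D_i(x,a_u)+D_i(y,a_u).$$
 Here $u\le s-1<u+\lambda$, so both anchors are at most $2\lambda$ stages old.

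In both cases Lemma 9(a) gives $|Z_i|\le2b$. Suppose that the anchors occurring in $Z_i$ are central. Then (4), Lemma 9(b) and $D_i\ge0$ give

$$\sum_{i\le t}|Z_i|\le4\kappa\big(1+\Lambda(1+2bq\lambda)^\gamma\big)\le\Gamma_\lambda .$$

If $m_\lambda\ge t$, the error is zero. Otherwise put $c=4nb/m_\lambda$. The summands of $\mathsf{Sub}$ have absolute value at most $c$, and their variances sum to at most $(t/m_\lambda)\sum_iZ_i^2\le c\Gamma_\lambda$. By Bernstein's inequality, the error exceeds $\theta$ in absolute value with probability at most

$$2\exp\Big(-\frac{\theta^2}{2c\Gamma_\lambda+4c\theta/3}\Big)\le2\exp\Big(-\frac{\theta^2}{4c\Gamma_\lambda}\Big)\le\frac{\delta}{H\mathcal N}. \tag{6}$$

This bound also applies to the pilot, because each batch is drawn after the anchors in its terms have been determined.

The set $S_{t_s}$ is deterministic and has a $1/(64L_*)$-net with at most $\mathcal N$ points. Suppose that every error is at most $\theta$ at every net point. Since $\Phi_s-F_{t_s}$ is $2L_*$-Lipschitz, (5) is then at most $\frac1{32}+\frac1{32}$ in absolute value throughout $S_{t_s}$. So the surrogate is accurate.

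If stage $s$ is the pilot's first inaccurate stage, all earlier anchors are central by Lemma 10. Some error with central anchors must then exceed $\theta$ at a net point. By (6), this has probability at most $\delta$. Summing over stages proves the claim for the pilot. Given an accurate pilot, all anchors are central, and the same union bound applies to each replica. ∎

*Proof of Theorems 2 and 3.* **Accuracy.** Fix a round $t$ of stage $s$, write $S=S_{t_s}$, and condition on an accurate pilot. By Lemma 9(a), $F_t-F_{t_s}$ has oscillation at most $(q-1)b\le\frac18$ on $S$. Thus $F_t$ is accurate at stage $s$, and $\pi_t(S)\ge1-\delta$ by Lemma 10. Since $a_s\in S$, the function

$$\Delta(x)=(F_t-\Phi_s)(x)-(F_t-\Phi_s)(a_s)$$

satisfies $|\Delta|\le\frac14$ on $S$.

Consider an ideal procedure with infinitely many independent proposals from the density proportional to $e^{-\Phi_s}$ on $S$. Its coins have heads probability exactly $\frac12-\Delta(Y_j)$, and its Poisson variables are not truncated. It accepts $Y_j$ with probability

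$$\mathbb E\big(\tfrac12-\Delta(Y_j)\big)^{\nu_j}=e^{-1/2-\Delta(Y_j)}\ge e^{-3/4}.$$

Its output has density proportional to $e^{-\Phi_s-\Delta}$ on $S$, which is $\pi_t$ conditioned on $S$.

We couple Algorithm 1 to this procedure. There are three sources of disagreement.

1. By Lemmas 1 and 10, the first $J$ proposals can be made to agree except with probability $2J\delta$.
2. Given proposals in $S$, the $W_{jk}$ are independent with means $\Delta(Y_j)$. Always $|W_{jk}|\le6NL_*$. If replica $(j,k)$ is accurate, then $|W_{jk}|\le\frac38$ and no clipping occurs. The coins are therefore independent, with heads probabilities within $\delta(1+6NL_*)$ of the ideal ones.
3. Some $\nu_j$ with $j\le J$ exceeds $J$ with probability at most $J2^{-J}$. The ideal procedure rejects its first $J$ proposals with probability at most $(1-e^{-3/4})^J$. Each of these is at most $(3/4)^J$.

Adding the pilot's failure probability and the mass outside $S$, we obtain

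$$\mathrm{TV}(\mathrm{law}(X_t),\pi_t)\le T\delta+\delta+2J\delta+J^2\delta(1+6NL_*)+2(3/4)^J\le\varepsilon .$$

**Cost.** There are $\tilde O(1)$ surrogates per stage, and each is evaluated $\tilde O(1)$ times. Three items take $\tilde O(n)$ queries per epoch: the first stage, the at most $H$ updates (2) with $p=0$, and step 5.

There are at most $n/q$ later stages, and their surrogates take $\tilde O(q+\min\{m_1,n\})$ queries per stage. For each power of two $\lambda$, at most $n/(q\lambda)$ stages have $\lambda(s)=\lambda$ and $p(s)>0$. In each of them, (2) takes $\tilde O(q\lambda+\min\{m_\lambda,n\})$ queries.

We have $1/q\le8b$ and $\min\{b\lambda^\gamma,1\}\le b^{1/\gamma}\lambda$. The total number of queries in the epoch is therefore

$$\tilde O\Big(n+n\max_{\lambda\ge1}\frac b\lambda\min\{nb\lambda^\gamma,n\}\Big)=\tilde O\big(n+n^2b^{1+1/\gamma}\big).$$

This is $\tilde O(n+\eta^2n^2)$ in class (C) and $\tilde O(n^{5/4})$ in class (S). Sum over the powers of two $n\le T$ and divide by $T$. The other operations are counted in the same way. ∎

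## C Proof of Theorem 4

Let $K=[0,1]^d$, $n=\lfloor T/2\rfloor$ and $A=8(d+3)$. For a vertex $v$, the function $\|x-v\|_1$ is affine on $K$. The next lemma shows that a sampler must search the old losses each time the distribution reaches a new vertex.

**Lemma 12.** *Take a sequence in class (C) or (E) whose first $n$ losses are zero. Let $\mathcal V$ be a set of vertices and let $B>0$. Suppose that for each $v\in\mathcal V$ there is a round $\tau_v>n$ such that $F=F_{\tau_v}$ satisfies*

*(i) $F(x)-F(v)\ge A\|x-v\|_1$ for all $x\in K$;*

*(ii) $F(x')-F(v)\le B$ for some $x'\in K$ with $\|x'-v\|_1=\frac12$.*

*If $M=\lceil8d(B+A/4)/\eta\rceil\le n$, then every $\varepsilon$-sampler for that class has cost at least $|\mathcal V|/(8M)$.*

*Proof.* Define

$$\varphi_v(x)=-\log\Big(1-\frac{(\frac12-\|x-v\|_1)_+}{2d}\Big).$$

The function $e^{-\varphi_v}$ is concave, and $\varphi_v$ has subgradients with entries at most $1/d$ in absolute value. So it is an admissible loss in both classes. Outside $U_v=\{x\in K:\|x-v\|_1<\frac12\}$, its oracle returns value $0$ and subgradient $0$. The sets $U_v$ are disjoint.

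The *planted sequence* for $v$ replaces a uniformly random set of $M$ of the first $n$ losses by $\varphi_v$. Let $G_v=\{x\in K:\|x-v\|_1\le\frac14\}$.

For the original sequence, (i) and Lemma 8 give $\pi_{\tau_v}(G_v)\ge1-2^de^{-A/8}\ge0.95$. For a planted sequence, the potential on $G_v$ is at least

$$F(v)+\frac{\eta M}{8d}\ge F(v)+B+\frac A4,$$

while at $x'$ it is at most $F(v)+B$. Lemma 8 now gives $\pi_{\tau_v}(G_v)\le0.05$. Hence the probabilities of $X_{\tau_v}\in G_v$ under the two sequences differ by at least $0.4$.

Run the sampler on both sequences with the same random bits. The runs agree unless the original run queries a planted index at a point of $U_v$. Let $Q_v$ count the original run's queries in $U_v$. That run is independent of the planted set, so $0.4\le(M/n)\,\mathbb EQ_v$. Summing over $v$ gives at least $0.4\,n|\mathcal V|/M$ expected queries. Divide by $T\le3n$. ∎

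*Proof of Theorem 4.* Let $R=\lceil Ad/\eta\rceil$, and choose a set $\mathcal V$ of $\lfloor n/(2R)\rfloor\le2^d$ vertices. Begin with $n$ zero losses. For each $v\in\mathcal V$ in turn, present $R$ copies of $\|x-v\|_1/d$, followed by $R$ copies of $1-\|x-v\|_1/d$. Fill the remaining rounds with zero losses.

Let $\tau_v$ be the round that completes the first $R$ copies for $v$. Earlier vertices contribute constants, so

$$F_{\tau_v}(x)-F_{\tau_v}(v)=\frac{\eta R}d\|x-v\|_1,\qquad A\le\frac{\eta R}d\le2A.$$

Thus (i) and (ii) hold with $B=A$. For $\eta\ge T^{-1/2}$ and large $T$, we have $|\mathcal V|=\Omega(\eta T/d^2)$, $M=O(d^2/\eta)$ and $M\le n$. Lemma 12 gives the bound. ∎

## D Proof of Theorem 5

Write $x=(z,u)$, and put

$$n=\lfloor T/2\rfloor,\qquad h=\frac{600}{\sqrt n},\qquad k=\Big\lfloor\frac1{60\sqrt h}\Big\rfloor,\qquad z_j=3j\sqrt h\quad(1\le j\le k).$$

Then $k=\Theta(T^{1/4})$ and $z_k\le\frac1{20}$.

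**The losses.** Let $\xi_{ij}$, for $i\le n$ and $j\le k$, be independent uniform signs. For $i\le n$, define

$$f_i(x)=\frac{\|x\|^2}2+z^2+\max\Big\{\frac{|u|}2,\ \max_{j\le k}\Big[h-(z-z_j)^2+\frac{\xi_{ij}u}4\Big]\Big\}.$$

Adding $z^2$ makes each bracket affine, so $f_i$ is $1$-strongly convex. The oracle returns the gradient of the first maximizing piece, counting $|u|/2$ as two pieces. The two components of this gradient are at most $0.3$ and $0.6$ in absolute value. Hence $f_i$ satisfies (S).

Bracket $j$ can attain the maximum only if $|z-z_j|\le\sqrt h$, and these intervals are disjoint. Each query can therefore be answered by reading at most one sign.

The next losses move the distribution past the points $z_j$. Put

$$w=\lfloor n/k\rfloor,\qquad \tau_j=n+jw,\qquad \beta(t)=(t+2n)\,\frac{3\sqrt h\,(t-n)}w .$$

For $n<t\le\tau_k$, let $f_t(x)=\frac12\|x\|^2-(\beta(t)-\beta(t-1))z$. Since $w\ge n/(2k)$, we have $0\le\beta(t)-\beta(t-1)\le9z_k<\frac12$, so these losses satisfy (S). All remaining losses are $\frac12\|x\|^2$.

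**The distribution in round $\tau_j$.** Fix $j$. Write $\tau=\tau_j\in[n,2n]$ and $\zeta=n^{-1/2}\sum_i\xi_{ij}$. Replace every maximum by bracket $j$ and use $\beta(\tau)=(\tau+2n)z_j$. This gives $F_\tau\ge Q$ on $K$, where

$$Q(x)=\frac\tau2\big((z-z_j)^2+u^2\big)+\frac{\sqrt n\,\zeta u}4+\text{const}.$$

Equality holds on $\Omega=\{(z-z_j)^2+|u|\le h\}$, which lies in $K$ for large $T$.

Let $\mathcal G$ be the Gaussian on $\mathbb R^2$ with density proportional to $e^{-Q}$. Its mean is $(z_j,-\sqrt n\,\zeta/(4\tau))$ and its covariance is $I/\tau$. Its normalizing constant is at least that of $\pi_\tau$, so on $\Omega$ its density is at most that of $\pi_\tau$. By Markov's inequality,

$$\mathrm{TV}(\pi_\tau,\mathcal G)\le\mathcal G(\Omega^c)\le\frac1h\Big(\frac1\tau+\frac1{\sqrt\tau}+\frac{\sqrt n\,|\zeta|}{4\tau}\Big)\le\frac{2+|\zeta|}{600}.$$

Let $\sigma_j=1$ if the second coordinate of $X_\tau$ is negative, and $\sigma_j=-1$ otherwise. Put $\psi(r)=\Pr(|Z|\le r)$ for a standard normal $Z$. For a sample from $\mathcal G$, this sign would have mean $\operatorname{sign}(\zeta)\,\psi\big(|\zeta|\sqrt{n/\tau}/4\big)$. The sampler's guarantee holds for every choice of the $\xi_{ij}$, so

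$$\mathbb E[\sigma_j\zeta]\ge\mathbb E\Big[|\zeta|\,\psi\Big(\frac{|\zeta|}{4\sqrt2}\Big)\Big]-2\,\mathbb E\Big[|\zeta|\Big(\varepsilon+\frac{2+|\zeta|}{600}\Big)\Big].$$

Since $\mathbb E\zeta^2=1$, the subtracted term is at most $0.05$. By the central limit theorem, uniform integrability and Gaussian integration by parts, the first term tends to $\sqrt{2/(33\pi)}>0.13$. Thus $\mathbb E[\sigma_j\zeta]\ge0.08$ for large $T$, uniformly in $j$.

**Counting queries.** Let $N_j$ be the number of distinct signs in column $j$ that are read during the run, and let $\Sigma_j$ be their sum. Given the algorithm's random bits and all signs read, the unread signs remain uniform. Hence $\sqrt n\,\mathbb E[\sigma_j\zeta]=\mathbb E[\sigma_j\Sigma_j]$.

Each newly read sign is a martingale increment of variance one, so $\mathbb E\Sigma_j^2=\mathbb EN_j$. Cauchy–Schwarz gives $\mathbb EN_j\ge0.0064\,n$. Summing over the $k$ columns gives $\Omega(T^{5/4})$ queries. ∎

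## E Proof of Theorem 6

We build a sequence in class (E) that satisfies Lemma 12 with $T^{1-o(1)}$ vertices.

**The losses.** Let $m=\lceil\sqrt{\log_2T}\rceil$ and $d=mL$, where $L$ is chosen at the end. Write a point of $[0,1]^d$ as $x=(x_1,\dots,x_L)$, with blocks $x_l\in[0,1]^m$.

Let $\mathcal A\subset\{0,1\}^m$ consist of the $k=2^{m-1}$ vectors whose first entry is zero. For $\alpha\in\mathcal A$, let $\bar\alpha$ be the opposite vertex. Then $\bar\alpha\notin\mathcal A$, and

$$\|x_l-\alpha\|_1+\|x_l-\bar\alpha\|_1=m. \tag{7}$$

Put $\sigma=1/(8k)$ and $\omega_l=\sigma m^{-l}$. For a word $w=(w_1,\dots,w_r)$ with $r\le L$ letters in $\{0,1\}^m$, define

$$\rho_w(x)=\max_{l\le r}\ \omega_l\|x_l-w_l\|_1,\qquad f_w=-\log(1-\rho_w).$$

The function $\rho_w$ is convex with values in $[0,\sigma]$, so $e^{-f_w}$ is concave. On $[0,\sigma]$, the function $-\log(1-\rho)$ is convex with derivative in $[1,1+2\sigma]$. The gradient $g$ of a maximizing piece of $f_w$ therefore satisfies $|\langle g,x-y\rangle|\le(1+2\sigma)\sigma\le1$ on the cube. So $f_w$ is admissible in (E).

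**The schedule.** Let $R=16Akm^L$, so that $R\omega_L=2A$, and let $R_l=(4k)^{L-l}R$. For $w\in\mathcal A^l$, define a list of losses $\mathcal L(w)$ in three parts:

1. $R_l$ copies of $f_w$.
2. If $l<L$, the lists $\mathcal L(w\alpha)$ for all $\alpha\in\mathcal A$, in a fixed order.
3. $C_l$ copies of $f_{\bar w}$. Here $C_l$ is the combined length of parts 1 and 2, and $\bar w$ is $w$ with its last letter replaced by the opposite vertex.

We have $C_L=R$ and $C_l=R_l+2kC_{l+1}$, so $C_l\le2R_l$ by induction.

The sequence consists of $n$ zero losses, then the lists $\mathcal L(\alpha)$ for $\alpha\in\mathcal A$, and then zero losses. The middle portion has length $2kC_1\le(4k)^LR$. Take $\mathcal V=\mathcal A^L$, and let $\tau_v$ be the round that completes part 1 of $\mathcal L(v)$.

**Condition (i).** Fix $v\in\mathcal V$. For each level $l$, the nonzero losses up to round $\tau_v$ include

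* $R_l$ copies of $f_{v_1\cdots v_l}$, and
* fewer than $k$ complete lists $\mathcal L(v_1\cdots v_{l-1}\alpha)$, each with $\alpha\ne v_l$.

There are no others. The losses of the first kind vanish at $v$, and they contribute at least $R_l\omega_l\|x_l-v_l\|_1$ to $F_{\tau_v}(x)-F_{\tau_v}(v)$.

Now consider a complete list. Each of its first $C_l$ losses has a word $w$ that begins with $v_1\cdots v_{l-1}\alpha$. At $v$, the terms of $\rho_w$ before level $l$ vanish. The term at level $l$ is at least $\omega_l$, and the later terms are at most $m\omega_{l+1}=\omega_l$. Hence $\rho_w(v)=\omega_l\|v_l-\alpha\|_1$, while $\rho_w(x)\ge\omega_l\|x_l-\alpha\|_1$ everywhere. The tangent inequality gives

$$f_w(x)-f_w(v)\ge c\,\omega_l\big(\|x_l-\alpha\|_1-\|v_l-\alpha\|_1\big),$$

with the same $c\in[1,1+2\sigma]$ for all these losses.

Since $\bar\alpha\ne v_l$, the same argument applies to the last $C_l$ losses, with $\bar\alpha$ in place of $\alpha$ and some $\bar c\in[1,1+2\sigma]$. By (7), the expression in parentheses changes sign. Its absolute value is at most $\|x_l-v_l\|_1$. The whole list therefore contributes at least

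$$-C_l\,|c-\bar c|\,\omega_l\|x_l-v_l\|_1\ge-4\sigma R_l\omega_l\|x_l-v_l\|_1 .$$

Since $4k\sigma=\frac12$ and $R_l\omega_l\ge R\omega_L=2A$, we conclude that

$$F_{\tau_v}(x)-F_{\tau_v}(v)\ge\sum_{l=1}^L\frac{R_l\omega_l}2\|x_l-v_l\|_1\ge A\|x-v\|_1 .$$

**Condition (ii).** Obtain $x'$ from $v$ by setting one coordinate of the last block to $\frac12$. Losses with words shorter than $L$ do not change. Neither do losses whose word differs from $v$ at a level $l<L$, because the term at that level is at least $m\omega_L$ and dominates the last term.

At most $2kR$ losses remain, and each changes by at most $(1+2\sigma)\omega_L/2\le\omega_L$. So (ii) holds with $B=2kR\omega_L=4kA$.

**Choice of $L$.** Recall that $A=8(mL+3)$. Let $L$ be the largest integer with

$$(4k)^LR=16Ak(4km)^L\le n .$$

The schedule then fits within $T$ rounds. For large $T$ we have $L\ge1$ and $d=mL\le\log_2T$, so $L=O(\sqrt{\log T})$. Increasing $L$ by one multiplies the left side by $2^{O(\sqrt{\log T})}$. Maximality therefore gives

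$$|\mathcal V|=k^L\ge\frac{n\,2^{-O(\sqrt{\log T})}}{(4m)^L}\ge T\cdot2^{-O(\sqrt{\log T}\,\log\log T)}.$$

Finally, $M=O(dkA)=2^{O(\sqrt{\log T})}$, which is at most $n$ for large $T$. Lemma 12 completes the proof. ∎

## F Proof of Corollary 7

Only the distinguishing event in Lemma 12 changes. Let $\bar x$ be the mean of $\pi_{\tau_v}$. Since $\|x-v\|_1$ is affine on the cube, $\|\bar x-v\|_1=\mathbb E_{\pi_{\tau_v}}\|X-v\|_1$.

For the original sequence, (i) and Lemma 8 bound this quantity by $d/A<0.125$. For a planted sequence, it is at least $0.95/4=0.2375$. Consider the event that the output lies within $\ell_1$-distance $0.18$ of $v$. It has probability at least $3/4$ in the first case and at most $1/4$ in the second. The difference exceeds $0.4$, so the rest of Lemma 12, and hence Theorems 4 and 6, apply unchanged. ∎
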